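# Efficiency and inconsistency of iterated estimating function estimators for heavy-tailed ARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimating function (EF) estimator for an ARCH($p$) model is a weighted regression whose weights come from a preliminary least squares fit. Repeating the regression gives Engle's scoring algorithm. We study these estimators throughout the strict stationarity region, in terms of the tail index $\kappa$ of the squared observations. (i) The EF estimator has the limit law of the quasi-maximum likelihood estimator if and only if $\kappa\ge2$. (ii) If $p\ge2$ and $1<\kappa<2$, it is inconsistent, and it remains so after any fixed number of iterations. (iii) If the weights use the absolute values of the current coefficients, finitely many iterations always restore efficiency. For $\kappa<2$ and $k\ge2$, the $k$th iterate is efficient if and only if $\kappa>2(1-2^{-1/k})$. Exact rates and mixed normal limits are obtained for all earlier iterates.

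## 1. Introduction

The squares of an ARCH process follow a linear regression with heteroskedastic errors. This suggests fitting by least squares (LS), estimating the conditional variances, and refitting with weights. The refit is one step of the scoring algorithm of Engle (1982). It is also the two-stage estimator of Bose and Mukherjee (2003), and Chandra (2008) derived it from the optimal estimating function of Godambe (1985). It has a closed form, and under moment conditions it matches the Gaussian quasi-maximum likelihood (QML) estimator.

The existing theory requires a consistent first fit. Chandra (2008, Theorem 1) states asymptotic normality under conditions like those for QML, but presupposes that LS is root-$n$ consistent, which he derives from eighth moments. Francq and Zakoïan (2010, Chapter 6) treat the estimator under fourth moments of the observations. QML needs no moment condition on the observations (Francq and Zakoïan (2004)).

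The gap matters because fitted volatility models often have infinite fourth moments. The sample autocorrelations of the squares then have random limits, apart from a borderline case (Davis and Mikosch (1998); Basrak et al. (2002)). One can avoid the difficulty by changing the first stage to a self-weighted fit (Horváth and Liese (2004); Fryzlewicz et al. (2008)). As far as we know, it has not been determined what the classical procedure does in this region, or whether iteration repairs it.

We show that reweighting responds to an inconsistent start in two ways. With positive coefficients in the weights, the initial error disappears in a finite number of steps, which we compute exactly. With coefficients of both signs, a few observations with nearly zero fitted variance dominate the regression. With probability bounded away from zero, the next fit again has coefficients of both signs. This happens in correctly specified Gaussian ARCH(2) models with finite variance. The behaviour differs from that of regular heteroskedastic regression, where the number of cycles matters only at second order (Carroll et al. (1988)).

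Section 2 defines the estimators and gives the efficiency thresholds. Section 3 describes the influence of the initial estimator on later iterates. Section 4 gives Gaussian examples, and Section 5 contains the proofs.

## 2. Estimating function iteration and efficiency

Consider the model
$$X_t=h_t^{1/2}\varepsilon_t,\qquad h_t=\omega_0+\sum_{j=1}^p\alpha_{0j}X_{t-j}^2,$$
with independent, identically distributed innovations of mean zero and variance one. Put
$$Z_t=X_t^2,\quad \xi_t=\varepsilon_t^2,\quad U_t=(Z_{t-1},\dots,Z_{t-p})^T,\quad Y_t=(1,U_t^T)^T.$$
With $\theta_0=(\omega_0,\alpha_0^T)^T$ we have $h_t=\theta_0^TY_t$ and $Z_t=\theta_0^TY_t+h_t(\xi_t-1)$. We observe $Z_{1-p},\dots,Z_n$ from the stationary solution and write $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. The following conditions hold throughout.

**Assumption 1**

1. All coordinates of $\theta_0$ are positive, and the top Lyapunov exponent is negative.
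2. $\varepsilon_t$ has a positive Lipschitz density on $\mathbb R$, and $E\varepsilon_t^4<\infty$.
3. For some $r_*\in(4,\infty]$ and all $r>0$, $E|\varepsilon_t|^r<\infty$ if and only if $r<r_*$.

Normal, Laplace and logistic innovations qualify, as do Student innovations with more than four degrees of freedom.

The next lemma is known. See Basrak et al. (2002, Theorems 2.10 and 3.1 and Corollary 3.5). The joint limit in (b) follows by summing the points in their point process limit, as in Davis and Hsing (1995) and Davis and Mikosch (1998).

**Lemma 1.** *The process is geometrically strongly mixing, and $P(Z_t>x)\sim C_Zx^{-\kappa}$ for some $\kappa,C_Z>0$. Suppose $\kappa<2$ and put $\ell_n=n^{1/\kappa}$.*

*(a) As $x\to\infty$, $x^\kappa P(U_t/x\in\cdot)$ converges to a nonzero homogeneous measure $\nu$ on its continuity sets bounded away from the origin.*

*(b) The vector $(\ell_n^{-2}\sum_{t=1}^nZ_tZ_{t-j})_{j=0}^p$ converges in law to a $\kappa/2$-stable vector $V$ with $V_0>0$. If $\kappa<1$, then jointly $\ell_n^{-1}\sum_{t=1}^n Z_t$ converges to a positive stable variable $W$.*

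We extend the notation by setting $W=C_Z$ for $\kappa=1$ and $W=EZ_t$ for $\kappa>1$.

Define the reweighting map
$$T_n(\theta)=\Big(\sum_{t=1}^n\frac{Y_tY_t^T}{(\theta^TY_t)^2}\Big)^{-1}\sum_{t=1}^n\frac{Y_tZ_t}{(\theta^TY_t)^2},\tag{1}$$
with any convention where the expression is undefined. The LS estimator is $\hat\theta^{(0)}=T_n(1,0,\dots,0)$. The *EF iterates* and the *sign-corrected iterates* are, respectively,
$$\hat\theta^{(k)}=T_n(\hat\theta^{(k-1)}),\qquad \tilde\theta^{(k)}=T_n(\operatorname{abs}\tilde\theta^{(k-1)}),\qquad \tilde\theta^{(0)}=\hat\theta^{(0)},$$
where abs takes absolute values coordinatewise. Thus $\hat\theta^{(1)}$ is the estimator in equation (8) of Chandra (2008). The increment $T_n(\theta)-\theta$ is exactly the scoring step for the Gaussian likelihood.

We call an estimator $\hat\theta$ *efficient* if it has the QML limit law,
$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\Sigma_0),\qquad \Sigma_0=\operatorname{Var}(\xi_t)\Gamma^{-1},\quad \Gamma=E(Y_tY_t^T/h_t^2).$$
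For $r=(r_0,\dots,r_p)$, let $\operatorname{YW}(r)$ be the solution $a$ of the Yule–Walker equations $\sum_jr_{|i-j|}a_j=r_i$, $1\le i\le p$.

**Lemma 2.** *If $\kappa\ge2$, the LS estimator is consistent. If $\kappa<2$, let $c_{n,0}$ equal $1$, $\log n$ or $n^{1/\kappa-1}$ according as $\kappa>1$, $\kappa=1$ or $\kappa<1$. Then, jointly with Lemma 1(b),*
$$\big(\hat\omega^{(0)}/c_{n,0},\ \hat\alpha^{(0)}\big)\xrightarrow{d}\theta_*:=\Big(W\big(1-\textstyle\sum_jA_j\big),\ A\Big),\qquad A=\operatorname{YW}(V).$$
*The vector $A$ has a density and satisfies $\sum_jA_j<1$. It lies in $(0,\infty)^p$ with positive probability, and almost surely if $p=1$.*

**Theorem 1.** *The EF estimator $\hat\theta^{(1)}$ is efficient if and only if $\kappa\ge2$. The same is true of $\tilde\theta^{(1)}$.*

**Theorem 2.** *For every $p\ge1$ and $k\ge2$, the estimator $\tilde\theta^{(k)}$ is efficient if and only if*
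$$\kappa>2\,(1-2^{-1/k}).$$

**Remark 1.** Sufficiency in Theorem 1 for $\kappa>2$ is the known fourth-moment case. By Theorem 2, two steps suffice exactly when $\kappa>2-\sqrt2$. The number of steps needed is always finite, and it is asymptotic to $(2\log2)/\kappa$ as $\kappa\downarrow0$.

**Remark 2.** We use the unconstrained closed forms. If the starting value is instead forced into a fixed compact subset of $(0,\infty)^{p+1}$, Lemma 4(a) below shows that two steps always suffice. This agrees with the theory of self-weighted estimators.

## 3. Influence of the initial estimator

We first describe the sign-corrected iterates before they become efficient. A *mixed normal* law is a centred normal law with a random covariance matrix.

**Theorem 3.** *Let $\kappa<2$ and $\lambda=1-\kappa/2$.*

*(a) Suppose that $\kappa>1$ and $k=1$, or that $\kappa<1$ and $\lambda^k=1/2$. Then $\sqrt n(\tilde\theta^{(k)}-\theta_0)$ has a mixed normal limit whose covariance has trace greater than $\operatorname{tr}\Sigma_0$ almost surely.*

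*(b) If $\kappa=1$, then*
$$\sqrt{\frac n{\log n}}\ \Big(\frac{\tilde\omega^{(1)}-\omega_0}{\log\log n},\ \tilde\alpha^{(1)}-\alpha_0\Big)$$
*has a mixed normal limit in which every coordinate has almost surely positive conditional variance.*

*(c) If $\kappa<1$, $k\ge1$ and $\lambda^k>1/2$, then*
$$\Big(n^{(1-2\lambda^{k+1})/\kappa}(\tilde\omega^{(k)}-\omega_0),\ \ n^{1-\lambda^k}(\tilde\alpha^{(k)}-\alpha_0)\Big)$$
*has a mixed normal limit with almost surely nonsingular covariance.*

In (c) the slopes are consistent from the first step on, although the intercept diverges as long as $\lambda^{k+1}>1/2$.

Without the sign correction, the initial error can survive every fixed number of steps.

**Theorem 4.** *Let $p\ge2$ and $1<\kappa<2$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $k\ge1$,*
$$P\big(\text{each of }\hat\theta^{(0)},\dots,\hat\theta^{(k)}\text{ has a negative coordinate}\big)\ge c^k.$$
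*In particular, $\hat\theta^{(k)}$ is inconsistent for every fixed $k$.*

**Remark 3.** The condition $p\ge2$ is needed. If $p=1$ and $\kappa>2-\sqrt2$, Lemma 2 and Theorems 1–3 show that $\hat\theta^{(k)}=\tilde\theta^{(k)}$ with probability tending to one. In the other cases with $\kappa\le1$, we do not classify the uncorrected iterates beyond Theorem 1.

## 4. Examples

For Gaussian ARCH(1), $\kappa$ solves $E(\alpha_{01}\xi_t)^\kappa=1$. Eighth moments exist only for $\alpha_{01}<105^{-1/4}\approx0.31$, whereas strict stationarity holds up to about $3.56$. Theorems 1 and 2 give the following values, with endpoints rounded.

| Range of $\alpha_{01}$ | Least $k$ for which $\tilde\theta^{(k)}$ is efficient |
|---|---|
| $(0,\ 0.58]$ | 1 |
| $(0.58,\ 1.43)$ | 2 |
| $[1.43,\ 1.74)$ | 3 |
| $[1.74,\ 1.98)$ | 4 |

For Gaussian ARCH(2) with $\alpha_0=(0.6,0.3)$, the variance is finite, so $\kappa>1$. Comparison with ARCH(1) gives $\kappa<2$, because $3(0.6)^2>1$. Hence every $\hat\theta^{(k)}$ is inconsistent, while $\tilde\theta^{(2)}$ is efficient.

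## 5. Proofs

Positive constants $c,C$ may change from line to line. The density $q$ of $\xi_t$ is positive and continuous on $(0,\infty)$, and $q(x)\le Cx^{-1/2}$. For bounded $x>0$, it is Lipschitz on $[x/2,3x/2]$ with constant $Cx^{-3/2}$. Given $U_1$, the sample has density
$$\prod_{t=1}^n h_t^{-1}q(Z_t/h_t).\tag{2}$$
If $\sup|\phi_n|$ grows at most polynomially, then
$$\operatorname{Var}\sum_{t=1}^n\phi_n(U_t)\le Cn\log n\;E\phi_n(U_1)^2+o(1).\tag{3}$$
This follows from Cauchy–Schwarz at lags up to $C\log n$ and geometric mixing at larger lags.

### 5.1. The least squares estimator

The following lemma lets us prescribe the shape of the largest observations at a bounded cost in probability. Its proof is a local modification argument of the kind used in percolation.

**Lemma 3.** *Let $\kappa<2$ and $\epsilon>0$. There are $\delta,L>0$ such that, with $\tau=\min\{t\ge1:Z_t>\delta\ell_n\}$, the event*
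$$\mathcal E_n=\Big\{\tau+3p+1\le n,\quad L^{-1}\le Z_{\tau+i}/\ell_n\le L\ \ (1\le i\le3p+1),\quad \sum_{t=1-p}^nZ_t^2\le L\ell_n^2\Big\}$$
*has probability at least $1-\epsilon$ for large $n$. Let $Z^y$ be the sample with $(Z_{\tau+p+1},\dots,Z_{\tau+2p+1})$ replaced by $\ell_ny$. For each compact $K\subset(0,\infty)^{p+1}$ there is $c>0$ such that, for all $n$ and all Borel sets $\mathcal B$,*
$$P(Z\in\mathcal B)\ge c\,E\big[1_{\mathcal E_n}\operatorname{Leb}\{y\in K:Z^y\in\mathcal B\}\big].\tag{4}$$

**Proof.** The mean of $\ell_n^{-2}\sum Z_t^21\{Z_t\le\delta\ell_n\}$ is $O(\delta^{2-\kappa})$. Since $V_0>0$, the first requirement in $\mathcal E_n$ has probability close to one when $\delta$ is small. The upper bounds follow from Lemma 1. The lower bounds follow from $Z_{t+1}\ge\alpha_{01}\xi_{t+1}Z_t$, because $\tau$ is a stopping time.

The replacement leaves $\tau$ unchanged and alters only $2p+1$ factors of (2). On $\mathcal E_n$, each of them lies between $c/\ell_n$ and $C/\ell_n$ both before and after the replacement. So the old density is at most $C$ times the new one.

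On $\{\tau=j\}$, integrate out the old block, whose range has volume at most $(L\ell_n)^{p+1}$, and change variables from $y$ to $\ell_ny$. The contribution to the expectation in (4) is at most $CP(\tau=j,\ Z\in\mathcal B)$. Summing over $j$ proves (4). ∎

**Proof of Lemma 2.** For $\kappa>2$, consistency follows from the ergodic theorem.

For the other cases, note that if $g_j$ is the first nonzero entry of $g\in\mathbb R^p$, then
$$g^TU_t=g_jh_{t-j}\xi_{t-j}+(\text{an }\mathcal F_{t-j-1}\text{-measurable term}).\tag{5}$$

Let $\kappa=2$. By (5), $E(g^TU_t)^2=\infty$ for every $g\ne0$. Truncation, the ergodic theorem and compactness of the unit sphere show that the least eigenvalue of the sample covariance matrix of $U_t$ tends to infinity. Also
$$P\Big(\max_{t\le n}h_t>L\sqrt n\Big)\le CL^{-2},\qquad E(h_t^4;\,h_t\le L\sqrt n)\le CL^2n.$$
Martingale orthogonality therefore gives $\sum U_th_t(\xi_t-1)=O_p(n)$. The sample means converge, so the slopes are consistent, and then so is the intercept.

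Let $\kappa<2$. The sample mean satisfies $\bar Z/c_{n,0}\to W$ in law. For $\kappa=1$, this follows from (3) after truncation at $n\sqrt{\log n}$. In all cases $n\bar Z^2=o_p(\ell_n^2)$, so centring does not affect the limit of the sample second moments. The stated convergence follows once $\operatorname{YW}(V)$ is known to be well defined.

For $y=(y_0,\dots,y_p)$, extended by zeros, put $r_j(y)=\sum_iy_iy_{i+j}$. On $\mathcal E_n$, the statistics in Lemma 1(b) computed from $Z^{Ry}$ equal $R^2r(y)+O(R)$, locally uniformly in $y$. By (4) and the portmanteau theorem,
$$P\big(|R^{-2}V-r(y)|\le\epsilon\big)>0\tag{6}$$
for every positive $y$, every $\epsilon>0$ and all large $R$.

Since $r(1,\sigma)=(1,\sigma)+O(|\sigma|^2)$, the polynomials $r_j$ are linearly independent. Thus (6) shows that $V$ lies in no affine hyperplane. A stable law with this property has a density. The map YW is rational and generically of full rank, so $A$ is well defined and has a density.

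The Toeplitz matrix formed from $V_0,\dots,V_p$ is nonnegative definite and almost surely nonsingular. Hence the Yule–Walker polynomial $1-\sum A_jz^j$ has no zero in the closed unit disc, which gives $\sum A_j<1$. Taking $y=(1,\epsilon',\dots,\epsilon')$ in (6), with $\epsilon'$ small, gives $P(A\in(0,\infty)^p)>0$. If $p=1$, then $A=V_1/V_0>0$ almost surely. ∎

### 5.2. Positive weights

**Lemma 4.** *Let $K$ be a compact box in $(0,\infty)^{p+1}$.*

*(a) The field $\sqrt n(T_n(\theta)-\theta_0)$ converges in $C(K)$ to a centred Gaussian field. Its covariance matrix at $\theta$, denoted $\Sigma(\theta)$, equals $\Sigma_0$ if $\theta$ is proportional to $\theta_0$. Otherwise $\operatorname{tr}\Sigma(\theta)>\operatorname{tr}\Sigma_0$.*

*(b) Suppose $\kappa\le1$, $c_n\to\infty$, and $m_n:=nc_n^{-\kappa}\ge n^\delta$ for some $\delta>0$. Put $l_n=1$ if $\kappa<1$ and $l_n=\log c_n$ if $\kappa=1$. Then*
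$$\operatorname{diag}\Big(\frac n{c_nl_n\sqrt{m_n}},\ \sqrt{m_n}\,I_p\Big)\big(T_n(sc_n,a)-\theta_0\big),\qquad(s,a)\in K,$$
*converges in $C(K)$ to a centred Gaussian field. Each coordinate has positive variance, and the covariance matrix is nonsingular if $\kappa<1$.*

*(c) For $\kappa<2$, each of these limits holds jointly with Lemma 1(b) and is independent of $(V,W)$. For $\kappa<1$, the field in (a) and finitely many fields in (b), with the $c_n$ distinct powers of $n$, converge jointly. Their limits and $(V,W)$ are mutually independent.*

**Proof.** (a) Write $\sqrt n(T_n-\theta_0)=M_n^{-1}S_n$, where
$$M_n(\theta)=\frac1n\sum\frac{Y_tY_t^T}{(\theta^TY_t)^2},\qquad S_n(\theta)=\frac1{\sqrt n}\sum\frac{Y_th_t}{(\theta^TY_t)^2}(\xi_t-1).$$
The fractions and their $\theta$-derivatives of each order are bounded on $K$. Hence $M_n$ converges uniformly to its positive definite mean $M$. By orthogonality, each Sobolev norm of $S_n$ has bounded second moment, which gives tightness in $C(K)$. The martingale central limit theorem identifies the limit.

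Expanding the square gives
$$\Sigma(\theta)-\Sigma_0=\operatorname{Var}(\xi_t)\,E(g_tg_t^T),\qquad g_t=\frac{M^{-1}Y_th_t}{(\theta^TY_t)^2}-\frac{\Gamma^{-1}Y_t}{h_t}.$$
If $g_t=0$ almost surely, then $(h_t/\theta^TY_t)^2$ is almost surely an eigenvalue of $M\Gamma^{-1}$. Since $U_t$ has a density, $\theta$ must be proportional to $\theta_0$. The converse is immediate.

(b) Write $c=c_n$, $m=m_n$, $u_t=U_t/c$ and $w(u)=(s+a^Tu)^{-2}$. Suppose $\phi$ is continuous and $|\phi(u)|\le C\min(1,|u|^r)$ for some $r>\kappa$. Then Lemma 1(a), Karamata's theorem and (3) give
$$m^{-1}\sum\phi(u_t)\xrightarrow{p}\int\phi\,d\nu.\tag{7}$$
The derivatives in $(s,a)$ of the functions used below have the same envelopes, so the convergences are uniform on $K$. In particular,
$$n^{-1}\sum w(u_t)\to s^{-2},\qquad m^{-1}\sum w(u_t)u_tu_t^T\to B:=\int w(u)uu^Td\nu.$$
By (5), $P(|g^TU_t|\ge x)\ge\frac12P(h_t\ge C_gx)$ for $g\ne0$. Hence $\nu$ is not concentrated on a linear hyperplane, and $B$ is positive definite.

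We also have $(ml_n)^{-1}\sum w(u_t)u_t\to b$, where
$$b=\int w(u)u\,d\nu\quad(\kappa<1),\qquad b=C_Zs^{-2}(1,\dots,1)^T\quad(\kappa=1).$$
For $\kappa=1$, replace $w(u)u$ by $s^{-2}u1\{|u|\le1\}$, with error at most $C\min(1,|u|^2)$. Then use (3) and $E(Z_t;Z_t\le c)\sim C_Z\log c$.

Define
$$\binom{G_{n0}}{G_{n1}}=m^{-1/2}\sum\binom1{u_t}w(u_t)\,(\omega_0/c+\alpha_0^Tu_t)(\xi_t-1).$$
The part containing $\omega_0/c$, and each of its derivatives, has variance $O(c^{\kappa-2})$ and is negligible. The remaining coefficients and their derivatives are bounded by $C\min(1,|u_t|)$. Thus (7) gives convergence of the conditional covariances, boundedness gives the Lindeberg condition, and tightness follows as in (a). The limit $(G_0,G_1)$ is Gaussian with covariance
$$\operatorname{Var}(\xi_t)\int\binom1u\binom1u^{\!T}w(u)^2(\alpha_0^Tu)^2\,d\nu.$$
This matrix is nonsingular. Indeed, if $g_0+g^Tu=0$ for $\nu$-almost all $u$, homogeneity forces $g_0=0$, and then $g=0$.

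Put $(\delta_\omega,\delta_\alpha)=T_n(sc,a)-\theta_0$. The normal equations are
$$\begin{pmatrix}\sum w&\sum wu_t^T\\ \sum wu_t&\sum wu_tu_t^T\end{pmatrix}\binom{\delta_\omega/c}{\delta_\alpha}=\sqrt m\binom{G_{n0}}{G_{n1}}.$$
Since $ml_n^2/n\to0$, elimination gives
$$\sqrt m\,\delta_\alpha=B^{-1}G_{n1}+o_p(1),\qquad \frac{n\,\delta_\omega}{c\,l_n\sqrt m}=s^2\big(G_{n0}/l_n-b^TB^{-1}G_{n1}\big)+o_p(1).$$
This proves (b).

(c) Consider the sums in Lemma 1(b) together with finitely many values of the martingale sums above. Any deterministic set of $o(n)$ summands is negligible, by truncation for the former and orthogonality for the latter.

Split the sample into blocks of length $\lfloor n^{1/2}\rfloor$ separated by gaps of length $\lfloor n^{1/4}\rfloor$, and discard the gaps. By mixing, the joint characteristic function factorizes over the blocks up to $o(1)$. Every subsequential limit is therefore infinitely divisible. Its martingale coordinates are Gaussian and have no jump part. Its other coordinates are nonnegative and have no Gaussian part. The Lévy–Khintchine formula shows that the two groups are independent.

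Finally, let $\kappa<1$ and take two scales $c_n'=o(c_n)$, allowing $c_n'=1$ for the field in (a). The conditional cross-covariance of the martingales has expected norm at most
$$Cn(m_nm_n')^{-1/2}E\min(1,|U_t|/c_n)=O\big((m_n/m_n')^{1/2}\big)\to0.$$
So the martingales have a joint Gaussian limit with independent components. ∎

**Proof of Theorem 3.** We evaluate the fields of Lemma 4 at random arguments. Suppose the argument converges, jointly with the field, to an independent point of the open orthant. Exhausting the orthant by boxes and applying the continuous mapping theorem then gives a mixed normal limit.

By Lemma 2, $\operatorname{abs}\theta_*$ lies in the open orthant almost surely. For $\kappa>1$, it is almost surely not proportional to $\theta_0$, because $A$ has a density. This proves the first case of (a). Part (b) is Lemma 4(b) with $c_n=\log n$.

For $\kappa<1$, put $c_{n,k}=n^{(2\lambda^{k+1}-1)/\kappa}$, which agrees with the definition of $c_{n,0}$. If $\lambda^k>1/2$, then $c_n=c_{n,k-1}$ satisfies the conditions of Lemma 4(b), with
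$$\sqrt{m_n}=n^{1-\lambda^k},\qquad c_n\sqrt{m_n}/n=c_{n,k}.$$
Part (c) follows by induction. At step $1$ the limiting argument is $\operatorname{abs}\theta_*$. At step $k\ge2$ it is $(|\zeta_{k-1}|,\alpha_0)$, where $\zeta_{k-1}$ is the limit of $(\tilde\omega^{(k-1)}-\omega_0)/c_{n,k-1}$. This variable has no atoms. It depends only on $(V,W)$ and the earlier fields, so it is independent of the new field.

If $\lambda^k=1/2$, then $c_{n,k-1}=1$, and $\operatorname{abs}\tilde\theta^{(k-1)}$ converges to $(|\omega_0+\zeta_{k-1}|,\alpha_0)$. This point is almost surely positive and not proportional to $\theta_0$. Lemma 4(a) and (c) give the second case of (a). ∎

### 5.3. Weights with poles

In this subsection $p\ge2$ and $1<\kappa<2$. We call $(U_t,Z_t)$ *row $t$*.

The map $T_n$ is unchanged when its argument is rescaled, so we work with the ratio $b=\alpha/\omega$. Put $d_t(b)=n(1+b^TU_t)$ and
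$$H=\sum\frac{U_tU_t^T}{d_t^2},\qquad J=\sum\frac{U_tZ_t}{d_t^2},\qquad N=\sum\frac{U_t}{d_t},\qquad Q=\sum\frac{Z_t}{d_t}.$$
Write $T_n(1,b)=\rho\,(1,b)+(0,\varphi)$. The normal equations and the next ratio $b^{\rm new}$ are
$$\rho=Q-N^T\varphi,\qquad H\varphi=J-\rho N/n,\qquad b^{\rm new}=b+\varphi/\rho.\tag{8}$$
Call a collection of rows *$\Lambda$-regular at $b$* if its sums satisfy
$$\sum|Y_t|(|Y_t|+Z_t)/d_t^2\le\Lambda,\qquad |N|+|Q|\le\Lambda.$$

**Lemma 5.** *Let $b$ range over a compact set of vectors with no zero entry. As $\Lambda\to\infty$, the probability that the whole sample is $\Lambda$-regular at $b$ tends to one, uniformly in $n$ and $b$.*

**Proof.** For bounded $x\ne0$ and all $y>0$,
$$P(|\xi_t-x|\le y)\le Cy|x|^{-1/2},\qquad \big|E[(\xi_t-x)^{-1};\,|\xi_t-x|>y]\big|\le C|x|^{-1/2}.\tag{9}$$
The first bound follows from $q(z)\le Cz^{-1/2}$. For the second, the region $|z-x|>|x|/2$ contributes at most $C\int_0^\infty z^{-1/2}(z+|x|)^{-1}dz$. On the remaining symmetric region, subtract $q(x)$ and use the Lipschitz bound on $q$.

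Fix $t$ and put
$$L_j=\Big(1+\sum_{i=j}^pb_iZ_{t-i}\Big)\Big/h_{t-j+1},\qquad 1\le j\le p+1.$$
These variables are bounded, and for $j\le p$,
$$L_j=\frac{h_{t-j}}{h_{t-j+1}}(b_j\xi_{t-j}+L_{j+1}),\qquad h_{t-j+1}\le C(1+\xi_{t-j})h_{t-j}.$$
For small $y$, the event $|L_j|\le y$ therefore implies $|\xi_{t-j}+L_{j+1}/b_j|\le Cy$. Since $L_{j+1}$ is independent of $\xi_{t-j}$, (9) gives
$$P(|L_j|\le y)\le Cy\,E|L_{j+1}|^{-1/2}.$$
Now $E|L_{p+1}|^{-1/2}=Eh_t^{1/2}<\infty$. Downward induction gives $E|L_2|^{-1/2}\le C$.

Set $\chi_t=\xi_{t-1}+L_2/b_1$. Then
$$Y_t/(1+b^TU_t)=g_t+g_t'/\chi_t$$
with bounded $\mathcal F_{t-2}$-measurable vectors $g_t,g_t'$. By (9), outside an event of probability at most $C\delta$ we may replace every $1/\chi_t$ by $\iota_t=\chi_t^{-1}1\{|\chi_t|>\delta/n\}$. Again by (9),
$$E\iota_t^2\le Cn/\delta,\qquad E\big|E(\iota_t\mid\mathcal F_{t-2})\big|\le C.$$

The first sum in the definition of regularity is then at most $Cn^{-2}\sum(1+\xi_t)(1+\iota_t^2)$, which has mean $O(1/\delta)$. The sum $n^{-1}\sum(g_t+g_t'\iota_t)$ consists of a part bounded in $L^1$ and a martingale with variance $O(1/\delta)$. This controls $N$. Since $Z_t=\theta_0^TY_t+\theta_0^TY_t(\xi_t-1)$, the sum $Q$ requires only one more martingale of variance $O(1/\delta)$. ∎

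**Proof of Theorem 4.** We find of order $n^p$ cells, each with diameter of order $1/n$, which the map $b\mapsto b^{\rm new}$ stretches across one of two fixed balls. We then count orbits through these cells, as for a horseshoe in dynamical systems.

*Step 1: a reference point.* For $\sigma\in\mathbb R^p$, let $y=(1,\sigma)$, extended by zeros, and $a(\sigma)=\operatorname{YW}(r(y))$. Consider the conditions
$$\det Da(\sigma)\ne0,\qquad a_j(\sigma)\ne0\ \ (j\le p),\qquad \sum_ja_j(\sigma)y_{i-j}\ne0\ \ (1\le i\le2p).\tag{10}$$
Since $a(\sigma)=\sigma+O(|\sigma|^2)$, they hold at $\sigma=(\epsilon,\dots,\epsilon)$ for small $\epsilon>0$. The functions are rational, so (10) holds on a dense set.

At $\sigma=(1,0,\dots,0)$ one has $a_j=(-1)^{j-1}(p+1-j)/(p+1)$. Choose a nearby positive $\sigma^\circ$ satisfying (10), and put
$$\beta(\sigma)=\frac{a(\sigma)}{EZ_t\,(1-\sum_ja_j(\sigma))},\qquad b^\circ=\beta(\sigma^\circ),\qquad D_0=D\beta(\sigma^\circ).$$
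Then $D_0$ is invertible, $b^\circ$ has no zero entry, and $b_2^\circ<0$.

Fix $r_0>0$ and a small closed ball $\mathcal O$ about $b^\circ$ with the following properties. For $|\sigma-\sigma^\circ|\le2r_0$ and $b\in\mathcal O$, the vector $\sigma$ is positive, the entries of $b$ have the signs of those of $b^\circ$, and
$$\|I-D_0^{-1}D\beta(\sigma)\|\le\tfrac14,\qquad |D_0^{-1}(b-b^\circ)|\le\tfrac{r_0}4,\qquad \Big|\sum_jb_jy_{i-j}\Big|\ge c\ \ (1\le i\le2p).\tag{11}$$

*Step 2: a fit to $p+1$ rows.* The hyperplane $1+b^{\circ T}u=0$ meets the open positive orthant. Choose positive points $u_0,\dots,u_p$ on it, any $p$ of which are linearly independent. They satisfy a relation $\sum\mu_iu_i=0$ in which all $\mu_i$ are nonzero and both signs occur. Choose $z_i>0$ with $\Delta=\sum\mu_iz_i\ne0$.

Let $\mathcal M_\pm(x)$ be the quadruple $(H,J,N,Q)$ formed from the rows $(u_i,z_i)$ with denominators $d_i=\pm1/\mu_i+u_i^Tx$. Solve $H\varphi=J$ and $\rho=Q-N^T\varphi$, and put $F_\pm(x)=\varphi/\rho$.

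For the plus sign, write $w_i=1+\mu_iu_i^Tx$, so that $\sum w_i=p+1$. The normal equations say that $(z_i-\varphi^Tu_i)/d_i^2$ is proportional to $\mu_i$. Hence
$$z_i-\varphi^Tu_i=\frac{\Delta\mu_id_i^2}{|w|^2},\qquad \rho=\frac{(p+1)\Delta}{|w|^2},\qquad \mu_iu_i^TF_+(x)=\frac{\mu_iz_i|w|^2/\Delta-w_i^2}{p+1}.$$
Also $F_-(x)=-F_+(-x)$. The derivative of $|w|^2$ vanishes at $x=0$, so
$$F_\pm(0)=\pm v,\qquad DF_\pm(0)=-\gamma I,\qquad \gamma=2/(p+1).$$
Here $v\ne0$, because the numbers $\mu_iz_i/\Delta$ have both signs.

Fix $r_1>0$ so that on $|x|\le2r_1$ no denominator vanishes and $\|DF_\pm+\gamma I\|\le\gamma/4$. Put $r_2=\min(|v|/4,\ \gamma r_1/8)$.

For a small constant $\eta$, to be fixed in Step 3, let $B_+$ and $B_-$ be the balls of radius $\eta r_2$ about $b^\circ$ and $b^\circ+\eta v$. Place in them a cubic grid of spacing $5\eta r_1/n$. The *cells* $\{b+\eta x/n:|x|\le2r_1\}$ about the grid points are disjoint and lie in $\mathcal O$.

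Call a grid point $b\in B_\pm$ *good* if
$$x\mapsto(\eta^2H,\ \eta^2J,\ \eta N,\ \eta Q)(b+\eta x/n)\tag{12}$$
is within $\epsilon_1$ of $\mathcal M_\pm$ in $C^1(|x|\le2r_1)$. Define $\Psi_b$ by
$$(b+\eta x/n)^{\rm new}=b+\eta\Psi_b(x).$$
The first two equations in (8) are unchanged if we use the scaled sums (12) and replace $\rho$ by $\eta\rho$. We can therefore choose $\epsilon_1$, independently of $\eta$, so that for large $n$ a distance of at most $2\epsilon_1$ implies
$$|\Psi_b(0)\mp v|\le r_2,\qquad \|D\Psi_b+\gamma I\|\le\gamma/2\quad\text{on }|x|\le2r_1.\tag{13}$$

*Step 3: good points are plentiful.* We claim that for sufficiently small fixed $\eta$,
$$P(b_+\text{ and }b_-\text{ are both good})\ge c\tag{14}$$
for large $n$, uniformly over grid points $b_\pm\in B_\pm$.

Divide the sample into consecutive slots of length $3p+1$. Call a slot *usable* if all its values lie in $[1,2]$. By Lemma 5 and the ergodic theorem, there are $\Lambda\ge1$ and $c$, independent of $\eta$, such that with probability at least $1/2$ the sample is $\Lambda$-regular at both $b_\pm$ and has at least $cn$ usable slots.

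In such a sample, choose $2p+2$ usable slots and label them $(\pm,i)$, $0\le i\le p$. The middle $p+1$ values of slot $(\pm,i)$ form a row $(U_t,Z_t)$. Replace them by any point satisfying
$$|U_t-u_i|\le\epsilon_2,\qquad|Z_t-z_i|\le\epsilon_2,\qquad|d_t(b_\pm)/\eta\mp1/\mu_i|\le\epsilon_2,\tag{15}$$
and call this row *selected for $b_\pm$*. Choose $\epsilon_2$, independently of $\eta$, so small that these points stay in a compact subset of the open orthant and that the $p+1$ selected rows alone give (12) to within $\epsilon_1/2$ of $\mathcal M_\pm$. For small $\eta$, the set (15) has volume at least $c_\eta/n$.

We exclude points for which some other denominator altered by the replacement, at $b_+$ or $b_-$, has absolute value below $\sqrt n$. This removes only a fraction $O(n^{-1/2})$ of (15), for the following reasons.

- For a different row, the linear part of $d/n$ involves a different nonempty set of the replaced coordinates. It is therefore uniformly nonparallel to that of the selected row.
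- For the same row at the other grid point, the difference of the two affine forms is $\pm(b_--b_+)^TU_t$. The relevant piece of the hyperplane $d_t(b_\pm)=0$ spans $\mathbb R^p$, and $|b_--b_+|\ge\eta|v|/2$. So this affine function has supremum norm bounded below on that piece.

After the replacement, the rows not selected for $b_\pm$ are $\Lambda'$-regular at $b_\pm$, with $\Lambda'$ independent of $\eta$. Indeed, only boundedly many rows change. Their old contributions are $O(\Lambda)$. Those with altered regressors now contribute $o(1)$, and those with only an altered response contribute $O(\Lambda)$.

Regularity gives $|d_t|\ge|Y_t|/\sqrt{\Lambda'}$ for these rows. For small $\eta$, their denominators thus change by a factor of at most two across the cell. The derivatives of $N$ and $Q$ with respect to $x$ are $-\eta H$ and $-\eta J$, and those of $H$ and $J$ are $O(\eta\Lambda'^{3/2})$. The unselected rows therefore contribute $O(\eta)$ to (12) in $C^1$.

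Now fix $\eta$ so small that both points are good, and that the selected rows for $b_\pm$ are exactly the rows with $|d_t(b_\pm)|<|Y_t|/\sqrt{\Lambda'}$. The new sample then determines the chosen slots up to labelling.

There are at least $cn^{2p+2}$ choices of slots, and for each the permitted replacements have volume at least $cn^{-(2p+2)}$. The density (2) changes by a bounded factor. Integrate over the old sample and the replacements, and sum over the choices, as in Lemma 3. The result is bounded below by a positive constant. It is also at most $C$ times the probability in (14), since the old values range over a set of bounded volume and each new sample is counted boundedly often. This proves (14).

Let $n_\pm$ be the number of good points in $B_\pm$. Then $E(n_+n_-)\ge cn^{2p}$ and $n_\pm\le Cn^p$. Consequently, for some $c_1>0$,
$$P\big(\min(n_+,n_-)\ge c_1n^p\big)\ge c_1.\tag{16}$$

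*Step 4: varying the initial estimator.* Apply Lemma 3 with $\epsilon=c_1/3$. Intersect the event in (16) with $\mathcal E_n$ and with $\{|\bar Z-EZ_t|\le\epsilon_n\}$, where $\epsilon_n\to0$ slowly. The intersection has probability at least $c_1/2$ for large $n$. Fix a sample in it.

Consider the modified samples $Z^{Rs(1,\sigma)}$, with $s\in[1,2]$, $|\sigma-\sigma^\circ|\le2r_0$ and $R$ a large constant. Fix $s$, and let $b^{LS}(\sigma)$ be the LS ratio of the modified sample.

The modification changes the sample mean by $O(\ell_n/n)=o(1)$. The centred sums of products, divided by $(Rs\ell_n)^2$, equal $r(1,\sigma)+O(1/R)+o(1)$ in $C^1$. For large $R$ and then large $n$, (11) gives
$$\|I-D_0^{-1}Db^{LS}\|\le\tfrac12,\qquad|D_0^{-1}(b^{LS}(\sigma^\circ)-b^\circ)|\le r_0/4.\tag{17}$$

Only $2p+1$ rows are modified. Discard the grid points at which one of their original versions has $|d_t|\le\sqrt n\,|Y_t|$. These points lie in $2p+1$ slabs of width $O(n^{-1/2})$, so at least $c_1n^p/2$ good points remain in each ball.

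The first modified row keeps its regressor. For large $R$, the others satisfy $|d_t|\ge cn|Y_t|$ on $\mathcal O$, by the last inequality in (11). All old and new versions have $Z_t\le C_R|Y_t|$. At every remaining good point, their contributions to (12) are thus $o(1)$ in $C^1$, jointly in $(x,\sigma)$. Hence the maps $\Psi_b^\sigma$ of the modified samples satisfy (13) and are uniformly Lipschitz in $\sigma$.

*Step 5: counting orbits.* Take any sequence $b_0,\dots,b_k$ of remaining good points, lying alternately in $B_+$ and $B_-$. Put $x_k=0$. On the product of the balls $|\sigma-\sigma^\circ|\le r_0$ and $|x_j|\le r_1$, $0\le j<k$, consider the continuous map
$$\sigma\mapsto\sigma-D_0^{-1}\big(b^{LS}(\sigma)-b_0-\eta x_0/n\big),$$
$$x_j\mapsto x_j+\gamma^{-1}\big(\Psi^\sigma_{b_j}(x_j)-(b_{j+1}-b_j)/\eta-x_{j+1}/n\big).$$
By (11) and (17), the first image is within $r_0$ of $\sigma^\circ$. By (13), the others have norm at most
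$$r_1/2+(3r_2+r_1/n)/\gamma\le r_1.$$
Brouwer's theorem gives a fixed point. For this $\sigma$, the ratio of $\hat\theta^{(j)}$ equals $b_j+\eta x_j/n$ for every $j\le k$.

Changing $\sigma$ by $\delta$ changes $x_j$ by at most $(Cn)^{j+1}|\delta|$, as long as the earlier iterates stay in their cells. So the same sequence of cells is followed for all $\sigma$ in a ball of radius $(C'n)^{-(k+1)}$.

Different sequences give disjoint sets of $\sigma$, and there are at least $(c_1n^p/2)^{k+1}$ sequences. The set of $\sigma$ for which all $k+1$ ratios lie in $\mathcal O$ therefore has measure at least
$$(c_1n^p/2)^{k+1}\cdot c\,(C'n)^{-p(k+1)}\ge c_2^{k+1}.$$
Neither $c_2$ nor the lower bound on $n$ depends on $k$ or $s$.

A vector whose ratio lies in $\mathcal O$ has a negative coordinate. Integrating over $s$ and applying (4) proves the probability bound. Such a vector is at distance at least $\min(\omega_0,\alpha_{01},\dots,\alpha_{0p})$ from $\theta_0$, which proves inconsistency. ∎

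### 5.4. The efficiency thresholds

**Proof of Theorem 1.** By Lemma 4(a), applying $T_n$ to any consistent estimator gives an efficient one. Lemma 2 therefore gives sufficiency for $\kappa\ge2$.

Let $\kappa<2$. Theorem 3 shows that $\tilde\theta^{(1)}$ is not efficient. In case (a) the limit has too large a second moment, and in cases (b) and (c) we have $\sqrt n\,|\tilde\alpha^{(1)}-\alpha_0|\to\infty$ in probability.

The estimators $\hat\theta^{(1)}$ and $\tilde\theta^{(1)}$ agree whenever the LS estimate is positive. By Lemma 2, this event has positive limiting probability, which settles $\kappa\le1$. Its probability tends to one if $p=1$, which settles that case. The remaining case, $p\ge2$ and $1<\kappa<2$, follows from Theorem 4. ∎

**Proof of Theorem 2.** If $\kappa\ge1$, then $\tilde\theta^{(1)}$ is consistent by Theorems 1 and 3. All later iterates are efficient, and the stated inequality holds for every $k\ge2$.

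If $\kappa<1$, the inequality is equivalent to $\lambda^k<1/2$. When it fails, Theorem 3(a) or (c) rules out efficiency, as in the preceding proof.

When it holds, choose $j$ with $\lambda^{j+1}<1/2\le\lambda^j$, so that $1\le j<k$. By Theorem 3, $\tilde\theta^{(j)}$ is consistent. Lemma 4(a) shows that every subsequent iterate is efficient. ∎

## 6. References

Basrak, B., Davis, R. A. and Mikosch, T. (2002). Regular variation of GARCH processes. *Stoch. Proc. Appl.* 99, 95–115.

Bose, A. and Mukherjee, K. (2003). Estimating the ARCH parameters by solving linear equations. *J. Time Ser. Anal.* 24, 127–136.

Carroll, R. J., Wu, C. F. J. and Ruppert, D. (1988). The effect of estimating weights in weighted least squares. *J. Amer. Statist. Assoc.* 83, 1045–1054.

Chandra, S. A. (2008). Efficiency and influence function of estimators for ARCH models. arXiv preprint.

Davis, R. A. and Hsing, T. (1995). Point process and partial sum convergence for weakly dependent random variables with infinite variance. *Ann. Probab.* 23, 879–917.

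Davis, R. A. and Mikosch, T. (1998). The sample autocorrelations of heavy-tailed processes with applications to ARCH. *Ann. Statist.* 26, 2049–2080.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* 50, 987–1007.

Francq, C. and Zakoïan, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. *Bernoulli* 10, 605–637.

Francq, C. and Zakoïan, J.-M. (2010). *GARCH Models: Structure, Statistical Inference and Financial Applications*. Chichester: Wiley.

Fryzlewicz, P., Sapatinas, T. and Subba Rao, S. (2008). Normalized least-squares estimation in time-varying ARCH models. *Ann. Statist.* 36, 742–786.

Godambe, V. P. (1985). The foundations of finite sample estimation in stochastic processes. *Biometrika* 72, 419–428.

Horváth, L. and Liese, F. (2004). $L_p$-estimators in ARCH models. *J. Statist. Plann. Inference* 119, 277–309.
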